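\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dom}{\operatorname{dom}}
\renewcommand{\labelenumi}{\textup{\alph{enumi})}}

\title[A sampling-rate theorem for event-triggered stabilization]
{A Sampling-rate Theorem for Event-triggered Stabilization of Infinite-dimensional Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 93C25, 93C57, 93D15; Secondary: 47D06}
\keywords{Event-triggered control, infinite-dimensional systems, Lipschitz perturbations, non-compact feedback, number of events}

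\begin{document}

\begin{abstract}
How many control updates does it take to stabilize an infinite-dimensional system, such as an undamped wave equation, at a prescribed exponential rate $\gamma$? We study this question for linear systems on Hilbert spaces with an $L^p$-admissible control operator, $p<\infty$, and a bounded, possibly non-compact, feedback whose continuous-time decay rate exceeds $\gamma$. Suppose that the bandwidth needed to resolve the \emph{uncontrolled} trajectory to accuracy $e^{-\gamma t}$ grows with exponent $\nu>p\max\{\gamma+\zeta,0\}$, where $\zeta$ is the high-frequency growth bound of the plant. First, we show that if a piecewise constant input and the resulting state decay at rate $\gamma$, then the number of updates grows with exponent at least $\nu$. For each initial state and all but countably many $\gamma$, this bound is attained by one event-triggering mechanism, which uses no model of the plant. Next, we prove that the optimal uniform exponent for initial states of regularity $s\in(0,1/p)$ is $\max\{\gamma+\zeta,0\}/s$. Every larger exponent remains valid under sufficiently small Lipschitz perturbations. Finally, for a skew-adjoint generator, a bounded control operator, and a smoothness-preserving feedback, the least exponent among all samplings of the feedback is $\gamma/s$ for every nonzero initial state of Sobolev index $s\in[0,\infty]$.
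\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the number of control updates in event-triggered control of infinite-dimensional systems. An event-triggering mechanism holds the input constant until an implementation error reaches a threshold \cite{Tabuada}, and its purpose is to save updates. It is therefore natural to ask how many updates are unavoidable, and whether some mechanism uses no more than that.

A bounded update rate is known to suffice for large classes of systems with compact feedback. Fast periodic sampling preserves exponential stability if the feedback is compact and either the control operator is bounded or the semigroup is analytic \cite{LRT}. Under such hypotheses, Wakaiki and Sano constructed event-triggering mechanisms with a positive minimum inter-event time \cite{WS1}. In \cite{WS2}, which is our starting point, they treated self-triggering and small Lipschitz perturbations. Lipschitz input nonlinearities are considered in \cite{KM}. For conditions for, and obstructions to, stabilization with a fixed sampling period, see \cite{RT98,RT02,Logemann,LWY}.

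As pointed out in \cite{WS2}, the compactness assumption excludes systems such as undamped wave equations. Stable event-triggered implementations of non-compact feedback have been obtained for wave equations \cite{BMT,KBT}, for skew-adjoint generators \cite{BE}, and for general semigroups with bounded control and observation operators \cite{BBELL}. These works show that events do not accumulate in finite time. On the other hand, \cite{BBELL} gives a system for which no triggering rule combines bounded trajectories with a minimum inter-event time independent of the data. Thus the update rate has to be allowed to grow. To our knowledge, its least possible growth has not been determined, even for the vibrating string.

Our setting is the system
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t)+Bu(t)+\phi(x(t)),\qquad x(0)=x^0,
\end{equation}
on a Hilbert space. Here $A$ generates a strongly continuous semigroup $T(t)$, the control operator $B$ is $L^p$-admissible for some $p\in[1,\infty)$, and $\phi$ is a Lipschitz perturbation. Bounded control operators correspond to $p=1$. We are given a bounded feedback operator $F$ that stabilizes the linear part with decay rate $\gamma_F$, and a target rate $\gamma\in(0,\gamma_F)$. If $N(t)$ is the number of updates of a piecewise constant input up to time $t$, we call $\limsup_{t\to\infty}t^{-1}\log N(t)$ its \emph{event exponent}.

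Two quantities enter the answer, and neither depends on $B$ or $F$. The first is the high-frequency growth bound $\zeta$ of $T(t)$, which is zero for undamped wave and Schr\"odinger equations. The second is the \emph{bandwidth exponent} $\nu_\gamma(x^0)$. Informally, it is the least $\nu$ such that the part of the uncontrolled trajectory $T(t)x^0$ at frequencies above $e^{\nu t}$ is $O(e^{-\gamma t})$; see Definition~\ref{def:nu}.

Our main result is Theorem~\ref{thm:main}. Let $\phi\equiv0$ and suppose that $\nu_\gamma(x^0)>p\max\{\gamma+\zeta,0\}$. Then, apart from countably many values of $\gamma$ for each $x^0$,
\begin{equation}\label{eq:intro1}
\text{least event exponent compatible with decay rate $\gamma$}\;=\;\nu_\gamma(x^0).
\end{equation}
The minimum is taken over all piecewise constant inputs for which the state and the input decay at rate $\gamma$. These inputs may be computed in advance from $A$, $B$, and $x^0$, and they need not be related to $F$. Nevertheless, the minimum is attained by the sampled feedback
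\begin{equation}\label{eq:hold}
u(t)=Fx(t_k),\qquad t_k\le t<t_{k+1},
\end{equation}
under one explicit mechanism, which uses neither a model of the plant nor the regularity of $x^0$. For $p=1$, the strict lower bound imposed on $\nu_\gamma(x^0)$ cannot be weakened to a non-strict one (Remark~\ref{rem:floor}).

We then turn to classes of initial states. For states of regularity $s\in(0,1/p)$, we ask for a bound on $N(t)$ that is uniform after normalization by the initial bandwidth. Theorem~\ref{thm:class} shows that the infimum of the possible exponents is
\begin{equation}\label{eq:intro2}
\frac{\max\{\gamma+\zeta,0\}}{s}.
\end{equation}
The same mechanism achieves every larger exponent under all sufficiently small Lipschitz perturbations. Formulas \eqref{eq:intro1} and \eqref{eq:intro2} play a role similar to that of the data-rate theorem \cite{NFZE}, with updates in place of bits.

For skew-adjoint $A$, we have $\nu_\gamma(x^0)=\gamma/s_0$, where $s_0$ is the Sobolev index of $x^0$. If in addition $B$ is bounded and $BF$ preserves smoothness, then $\gamma/s_0$ is the least exponent among inputs of the form \eqref{eq:hold} for every $s_0\in[0,\infty]$ (Theorem~\ref{thm:skew}). In particular, for the wave equation with constant damping in \cite{KBT}, an exponentially decaying trajectory can have a positive minimum inter-event time only if its initial state is infinitely smooth.

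The difficulty lies in the upper bounds. However fast a non-compact feedback is sampled, it can amplify the modes near the sampling frequency at a rate that does not tend to zero. These modes may then trigger further events. Our mechanism monitors the input error and bounds the inter-event times from above, as in \cite{WS1,WS2}. The new ingredient is that this bound runs through a \emph{harmonic} sequence and is restarted from time to time. As a result, the sampling frequency passes quickly through every scale. At any one scale, the increments of the state then follow the open-loop or the continuous-time closed-loop dynamics up to a small error, with few switches between the two (Proposition~\ref{prop:reg}). The other ingredients have known antecedents. Decaying thresholds appear in \cite{SDJ,BMT}, and adaptation of the sampling period in \cite{IKL}. The passage between smoothness and numbers of jumps follows the direct and inverse theorems of approximation theory \cite{BB}.

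Section~\ref{sec:mech} introduces the mechanism and proves stability and the regularity estimate. Section~\ref{sec:rate} establishes \eqref{eq:intro1} and \eqref{eq:intro2}. Section~\ref{sec:cons} treats conservative systems and the wave equation.

\subsection*{Notation}
We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$, and $a_+=\max\{a,0\}$. The spaces $X\ne\{0\}$ and $U$ are complex Hilbert spaces, and $\mathcal B(X,U)$ is the space of bounded operators from $X$ to $U$. The generator $A$ has domain $\dom(A)$, resolvent set $\varrho(A)$, and resolvent $R(\lambda)=(\lambda I-A)^{-1}$. We fix $c>0$ larger than the growth bound of $T(t)$ and put $\|x\|_{-r}=\|R(c)^rx\|$ for $r\in\mathbb N$. The completion of $X$ for $\|\cdot\|_{-1}$ is $X_{-1}$, and extensions of $A$ and $T(t)$ to it keep their names. For $0<s<1$, the Favard space $X_s$ consists of all $x\in X$ with
\[
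\|x\|_s:=\|x\|+\sup_{0<\delta\le1}\delta^{-s}\|T(\delta)x-x\|<\infty;
\]
see Section~II.5 of \cite{EN}. The letter $C$ denotes a constant that may change from line to line.

\section{Event-triggering mechanism for non-compact feedback}\label{sec:mech}

We first fix the class of systems and record an estimate on high frequencies. We then define the mechanism, prove that it is stabilizing, and estimate the H\"older norm of the trajectories.

\subsection{System class and preliminary estimates}

An operator $B\in\mathcal B(U,X_{-1})$ is \emph{$L^p$-admissible} if
\[
\Phi_tw:=\int_0^tT(t-\sigma)Bw(\sigma)\,d\sigma
\]
defines a bounded operator from $L^p((0,t),U)$ to $X$ for every $t>0$. For $p<\infty$, the function $t\mapsto\Phi_tw$ is then continuous in $X$ \cite{Weiss}.

Let $F\in\mathcal B(X,U)$. For every continuous function $g$, the equation $y(t)=g(t)+\Phi_t(Fy)$ has a unique continuous solution, which depends boundedly on $g$ on compact intervals. This follows from Picard iteration and Gronwall's inequality for $\|y\|^p$. The choice $g(t)=T(t)x^0$ defines the closed-loop semigroup $T_F(t)x^0$; see also Section~III.3 of \cite{EN}. Let $\Psi_tw$ denote the solution for $g(t)=\Phi_tw$. By uniqueness and Fubini's theorem, the mild solution of $\dot y=Ay+B(Fy+w)+f$, with $f$ continuous, is
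\begin{equation}\label{eq:voc}
y(t)=T_F(t)y(0)+\Psi_tw+\int_0^tT_F(t-\sigma)f(\sigma)\,d\sigma .
\end{equation}
Moreover, for every $\tau>0$,
\begin{equation}\label{eq:adm}
\|\Phi_tw\|+\|\Psi_tw\|\le C_\tau\|w\|_{L^p(0,t)},\qquad 0\le t\le\tau .
\end{equation}

The following assumption is in force throughout the paper.

\begin{assumption}\label{ass}
The operator $A$ generates a strongly continuous semigroup $T(t)$ on $X$, and $B$ is $L^p$-admissible for some $p\in[1,\infty)$. The operator $F\in\mathcal B(X,U)$ satisfies $\|T_F(t)\|\le\Gamma e^{-\gamma_Ft}$ for all $t\ge0$, where $\Gamma\ge1$ and $\gamma_F>0$. The map $\phi:X\to X$ has Lipschitz constant $L$ and satisfies $\phi(0)=0$.
\end{assumption}

For every locally bounded measurable input, \eqref{eq:plant} has a unique continuous mild solution, by Corollary~6.1.3 of \cite{Pazy}.

\begin{definition}[Event exponent]
A \emph{step input} is a function $u$ together with times $0=t_0<t_1<\cdots$, $t_k\to\infty$, such that $u$ is constant on each $I_k:=[t_k,t_{k+1})$. We put
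\[
N(t):=\#\{k\in\mathbb N_0:t_k\le t\},\qquad \kappa(u):=\limsup_{t\to\infty}\frac{\log N(t)}{t}\in[0,\infty].
\]
The input is \emph{$\gamma$-stabilizing for $x^0$} if the solution of \eqref{eq:plant} satisfies
$\sup_{t\ge0}e^{\gamma t}(\|x(t)\|+\|u(t)\|)<\infty$.
\end{definition}

The \emph{high-frequency growth bound} $\zeta\in[-\infty,c)$ is the infimum of all $a\in\mathbb R$ such that, for some $b>0$, the resolvent exists and is bounded on
\[
\{\lambda\in\mathbb C:\operatorname{Re}\lambda\ge a,\ |\operatorname{Im}\lambda|\ge b\}.
\]
This quantity is studied in \cite{BBS,BS} in connection with the non-analytic growth bound. We need only the following estimate, whose proof is the usual argument for the Gearhart--Pr\"uss theorem.

\begin{lemma}\label{lem:hf}
For every $a>\zeta$ and $r\in\mathbb N$, there is $M\ge1$ such that
\[
\|T(t)x\|\le Me^{at}\|x\|+Me^{ct}\|x\|_{-r}\qquad\forall x\in X,\ \forall t\ge0 .
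\]
\end{lemma}

\begin{proof}
We may assume that $a<c$, $t\ge1$, and $r\ge2$. Take $b$ as in the definition of $\zeta$, and let $y\in X$. For $a\le\alpha\le c$ and $|\omega|\ge b$, the resolvent identity gives
\[
|\langle R(\alpha+i\omega)^rx,y\rangle|\le C\|R(c+i\omega)x\|\,\|R(c+i\omega)^*y\| .
\]
The right-hand side tends to zero as $|\omega|\to\infty$. By Plancherel's theorem, its integral over $\omega$ is at most $C\|x\|\|y\|$. Hence
\[
\frac{t^{r-1}}{(r-1)!}\langle T(t)x,y\rangle=\frac1{2\pi i}\int_{c+i\mathbb R}e^{\lambda t}\langle R(\lambda)^rx,y\rangle\,d\lambda ,
\]
and the contour can be moved to the rays $\{a+i\omega:|\omega|\ge b\}$ together with the polygonal path through $a-ib$, $c-ib$, $c+ib$, $a+ib$. The rays contribute at most $Ce^{at}\|x\|\|y\|$. On the polygonal path, $R(\lambda)^r=(I+(c-\lambda)R(\lambda))^rR(c)^r$, so it contributes at most $Ce^{ct}\|x\|_{-r}\|y\|$.
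\end{proof}

We also use the elementary inequality
\begin{equation}\label{eq:bern}
\|x\|_s\le C\delta^{-s}\big(\|x\|+\delta\|Ax\|\big)\qquad\forall x\in\dom(A),\ \forall\delta\in(0,1].
\end{equation}
It is obtained by bounding $\|T(\delta')x-x\|$ by $C\delta'\|Ax\|$ for $\delta'\le\delta$ and by $C\|x\|$ for $\delta<\delta'\le1$.

\subsection{Event-triggering mechanism with a harmonic timer}

Fix $\gamma\in(0,\gamma_F)$ and $\varepsilon>0$, and let $x^0\ne0$. For $m\in\mathbb N$, we call $[(m-1)^2,m^2)$ the $m$-th \emph{frame}. The input is given by \eqref{eq:hold}, and the mechanism keeps a counter $n_k$. Set $t_0:=0$ and $n_0:=1$. If $t_k$ lies in the $m$-th frame, define
\begin{equation}\label{eq:ETM}
\begin{aligned}
\bar t_{k+1}&:=\inf\big\{t>t_k:\|Fx(t)-Fx(t_k)\|\ge\varepsilon e^{-\gamma t}\|x^0\|\big\},\\
t_{k+1}&:=\min\Big\{\bar t_{k+1},\ t_k+\frac1{n_k\sqrt m},\ m^2\Big\},\\
n_{k+1}&:=\begin{cases}n_k+1,&t_{k+1}<m^2,\\ \ell(m^2)+1,&t_{k+1}=m^2.\end{cases}
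\end{aligned}
\end{equation}
Here $t_{k+1}$ is called a \emph{threshold event} if $t_{k+1}=\bar t_{k+1}$, and $\ell(t)$ is the number of threshold events in $[0,t]$.

By induction, $\ell(t_k)+1\le n_k$. Hence every threshold event $t=t_{k+1}$ satisfies
\begin{equation}\label{eq:event}
\varepsilon e^{-\gamma t}\|x^0\|\le\|F\|\,\|x(t)-x(t_k)\|,\qquad t-t_k\le\frac1{\ell(t)} .
\end{equation}
Thus a modulus of continuity for $x$ bounds $\ell(t)$. The next theorem shows that $\ell(t)$ in turn bounds $N(t)$ up to the subexponential factor
\[
E(t):=3(1+\sqrt t)\exp\big(2(1+\sqrt t)^{3/2}\big).
\]

\begin{theorem}\label{thm:stab}
If $\Gamma L<\gamma_F-\gamma$, then the system \eqref{eq:plant}, \eqref{eq:hold} with the mechanism \eqref{eq:ETM} has the following properties for every $x^0\ne0$:
\begin{enumerate}
\item $t_k\to\infty$, and $\|x(t)\|+\|u(t)\|\le Ce^{-\gamma t}\|x^0\|$ for all $t\ge0$. The constant is independent of $x^0$, and is uniform over all $\phi$ with $\Gamma L\le(\gamma_F-\gamma)/2$.
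\item $N(t)\le E(t)(\ell(t)+1)$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) By continuity, $t_{k+1}>t_k$. Let $t_\infty:=\lim_kt_k$. On $[0,t_\infty)$, the error $d:=u-Fx$ satisfies $\|d(t)\|\le\varepsilon e^{-\gamma t}\|x^0\|$. Splitting $d$ into its restrictions to unit intervals and using \eqref{eq:voc} and \eqref{eq:adm}, we obtain
\[
\|\Psi_td\|\le C\sum_{0\le j\le t}e^{-\gamma_F(t-j)}e^{-\gamma j}\|x^0\|\le Ce^{-\gamma t}\|x^0\| .
\]
Therefore \eqref{eq:voc} yields
\[
e^{\gamma t}\|x(t)\|\le C\|x^0\|+\frac{\Gamma L}{\gamma_F-\gamma}\sup_{0\le\sigma\le t}e^{\gamma\sigma}\|x(\sigma)\| ,
\]
which proves the estimate on $[0,t_\infty)$.

Suppose that $t_\infty<\infty$. Since $u$ and $\phi(x)$ are bounded, $x$ extends continuously to $[0,t_\infty]$. By \eqref{eq:event}, there are only finitely many threshold events. For all large $k$, we thus have $t_{k+1}-t_k=1/(n_k\sqrt m)$ and $n_{k+1}=n_k+1$ with a fixed $m$. This contradicts the divergence of the harmonic series.

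b) Consider a frame with index $m\le1+\sqrt t$. Its initial counter is $n=\ell((m-1)^2)+1$. Suppose that $J$ of its sampling intervals have been completed by time $t$. Their counters are $n,\dots,n+J-1$. An interval that is shorter than its timer ends at a threshold event or at $m^2$, so there are at most $\ell(t)+2-n$ such intervals. If $n+J>\ell(t)+2$, adding the lengths of the other intervals gives
\[
2m\ge\frac1{\sqrt m}\sum_{j=\ell(t)+2}^{n+J-1}\frac1j\ge\frac1{\sqrt m}\log\frac{n+J}{\ell(t)+2}.
\]
In either case, $J\le(\ell(t)+2)\exp(2m^{3/2})$. Summing over $m$ proves b).
\end{proof}

\begin{remark}[Purpose of the harmonic timer]
Consider the mode $\dot x=i\omega x-x(t_k)$ with a constant sampling period $h$, and let $\omega=3\pi/(2h)$. In one period, the state is multiplied by $\omega^{-1}-i(1+\omega^{-1})$, whose modulus exceeds $1+2h/(3\pi)$. The resulting growth rate per unit time stays away from zero as $h\downarrow0$. In \eqref{eq:ETM}, the timer remains within a fixed factor of any given value for a time of only $O(m^{-1/2})$ in the $m$-th frame.
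\end{remark}

\subsection{H\"older regularity under harmonic sampling}

We call a sequence $0=t_0<t_1<\cdots$, $t_k\to\infty$, \emph{harmonic} if it contains all squares and, for all $m$ and $i$, the $i$-th sampling interval in the $m$-th frame has length at most $1/(i\sqrt m)$. The sequences in Theorem~\ref{thm:stab} are harmonic.

For a harmonic sequence and a locally bounded measurable function $g$ with values in $U$, consider
\begin{equation}\label{eq:forced}
\dot z=Az+B(w+g)+\phi(z),\qquad w(t)=Fz(t_k)\quad(t\in I_k).
\end{equation}
Fix $s\in(0,1/p)$ and $a\in\mathbb R$, and write $g_\delta(t):=g(t+\delta)-g(t)$. For a horizon $t_*>0$, define
\[
Q(t_*):=\sup\frac{\|z(t+\delta)-z(t)\|}{\delta^se^{at}},\qquad
[g]_{t_*}:=\sup\frac{\|g_\delta\|_{L^p((t-1)_+,\,t)}}{\delta^se^{at}},
\]
where both suprema are taken over $t\ge0$ and $0<\delta\le1$ with $t+\delta\le t_*$. Finally, put
\[
\rho(t_*):=\|z(0)\|_s+[g]_{t_*}+\sup_{0\le t\le t_*}e^{-at}\big(\|z(t)\|+\|g(t)\|\big).
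\]
The following estimate is the key to all our upper bounds. Note that the permitted range of $a$ involves only the open-loop and the continuous-time closed-loop systems.

\begin{proposition}\label{prop:reg}
Let $0<s<1/p$ and $a>\max\{\zeta,-\gamma_F\}$. There are $L_a,C>0$ such that
\[
Q(t_*)\le C\rho(t_*)\qquad\forall t_*>0
\]
for every harmonic sequence, every $g$, every $z(0)\in X_s$, and every $\phi$ with $L\le L_a$.
\end{proposition}

\begin{proof}
We first obtain a bound on finite horizons. We then show that the increments of $z$ solve a switched system with a small defect, and use this to make the bound uniform in time.

Assume that $L\le1$ and $\rho:=\rho(t_*)<\infty$, and write $Q:=Q(t_*)$. Constants do not depend on the sequence, $g$, $z(0)$, $\phi$, $t_*$, or $\delta$. For $0<\delta\le1$ and $0\le t\le t_*-\delta$, set
\[
y(t):=z(t+\delta)-z(t),\qquad v(t):=w(t+\delta)-w(t).
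\]
Then $y$ is a mild solution of
\begin{equation}\label{eq:y}
\dot y=Ay+B(v+g_\delta)+f,\qquad\|f(t)\|\le L\|y(t)\| .
\end{equation}
Since $|I_k|\le1$, we have $\|w(t)\|\le Ce^{at}\rho$ on $[0,t_*]$. The variation-of-constants formula on $[0,\delta]$, and integration of \eqref{eq:forced} in $X_{-1}$ over $[t,t+\delta]$, give respectively
\begin{equation}\label{eq:weak}
\|y(0)\|\le C\delta^s\rho,\qquad\|y(t)\|_{-1}\le C\delta e^{at}\rho .
\end{equation}
By \eqref{eq:adm} and Gronwall's inequality,
\begin{equation}\label{eq:gron}
\|y(t)\|\le C_\tau\big(\|y(t')\|+\|v+g_\delta\|_{L^p(t',t)}\big),\qquad0\le t-t'\le\tau .
\end{equation}
As $w$ has finitely many jumps on $[0,t_*]$, we have $\|v\|_{L^p(0,t_*-\delta)}=O(\delta^{1/p})$. Hence $Q<\infty$.

\smallskip
1. Let $t\in I_k$ and $t\le t_*-\delta$. Then $v(t)=0$ unless $t+\delta\ge t_{k+1}$, which confines $t$ to a set of measure at most $\min\{\delta,|I_k|\}$. On this set, $t+\delta\in I_j$ for some $j$ with $t<t_j\le t+\delta$, and
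\[
\|v(t)\|\le\|F\|\big(\|z(t_j)-z(t)\|+\|z(t)-z(t_k)\|\big)\le Ce^{at}Q\max\{\delta,|I_k|\}^s .
\]
Since $sp<1$, it follows that
\begin{equation}\label{eq:v}
\int_{I_k\cap[0,t_*-\delta]}e^{-apt}\|v(t)\|^p\,dt\le CQ^p\min\{\delta,|I_k|\}\max\{\delta,|I_k|\}^{sp}\le CQ^p|I_k|\delta^{sp}.
\end{equation}

Let $0<\eta\le1$ and $t'=(t-\eta)_+$. We apply \eqref{eq:v} to the intervals $I_k$ contained in $[t',t]$. At most two further intervals meet $[t',t]$. On each of them, $v$ is supported in a set of measure at most $\delta$ and is bounded by $Ce^{at}\rho$. Thus
\[
\|v+g_\delta\|_{L^p(t',t)}\le C\delta^se^{at}(\eta^{1/p}Q+\rho).
\]
If $t'>0$, then $t'+\delta\le t_*-\eta$. Hence \eqref{eq:weak} and \eqref{eq:gron} imply
\[
Q(t_*)\le C\big(Q(t_*-\eta)+\rho(t_*)+\eta^{1/p}Q(t_*)\big),
\]
where $C$ is independent of $\eta$ and $Q$ is taken to be zero on $(-\infty,0]$. Fix $\eta$ with $C\eta^{1/p}\le1/2$ and iterate. For every $t^\circ>0$, we obtain
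\begin{equation}\label{eq:finite}
Q(t_*)\le C(t^\circ)\rho(t_*),\qquad0<t_*\le t^\circ .
\end{equation}

\smallskip
2. Fix $\delta$. In the $m$-th frame, put $h=m^{-1/2}$, and call the $i$-th sampling interval \emph{coarse} if $i<h/\delta$ and \emph{fine} otherwise. Within a frame, the coarse intervals precede the fine ones. Define the defect
\[
q:=\begin{cases}v&\text{on coarse intervals},\\ v-Fy&\text{on fine intervals}.\end{cases}
\]
We claim that
\begin{equation}\label{eq:defect}
\int_{[(m-1)^2,m^2)\cap[0,t_*-\delta]}e^{-apt}\|q(t)\|^p\,dt\le C\delta^{sp}\big(hQ^p+\rho^p\big).
\end{equation}
By the first inequality in \eqref{eq:v}, the coarse intervals contribute at most
\[
CQ^p\sum_{1\le i<h/\delta}\delta\Big(\frac hi\Big)^{sp}\le\frac{C}{1-sp}\,Q^ph\delta^{sp}.
\]
Let $W$ be the union of the fine intervals in this frame. On $W$, we have $q(t)=d(t+\delta)-d(t)$, where $d:=w-Fz$. On the $i$-th interval, $\|d(t)\|\le Ce^{at}Q(h/i)^s$ for $t\le t_*$. Therefore
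\[
\int_{W\cap[0,t_*]}e^{-apt}\|d(t)\|^p\,dt\le CQ^p\sum_{i\ge\lceil h/\delta\rceil}\Big(\frac hi\Big)^{1+sp}\le C\Big(1+\frac1{sp}\Big)Q^ph\delta^{sp}.
\]
The set $W$ is empty or is an interval ending at $m^2$, so $W+\delta\subset W\cup[m^2,m^2+\delta)$. The same integral over $[m^2,m^2+\delta)\cap[0,t_*]$ is at most $C\delta\rho^p$. This bounds the term $d(t+\delta)$ as well, and proves \eqref{eq:defect}.

\smallskip
3. Choose $a'$ with $\max\{\zeta,-\gamma_F\}<a'<a$. Let $M\ge\Gamma$ be a constant in Lemma~\ref{lem:hf} for $a'$ and $r=1$, and fix $\tau\ge1$ with
\[
(2M)^4e^{(a'-a)\tau}\le\tfrac14 .
\]
Let $(t',t'')\subset[0,t_*-\delta]$ have length at most $\tau$ and be covered by intervals of one type. On it, \eqref{eq:y} reads
\[
\dot y=Ay+B(q+g_\delta)+f\qquad\text{or}\qquad\dot y=Ay+B(Fy+q+g_\delta)+f .
\]
We use Lemma~\ref{lem:hf} in the first case and \eqref{eq:voc} in the second, and estimate the contribution of $f$ by Gronwall's inequality. In both cases,
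\[
\|y(t'')\|\le\big(Me^{a'(t''-t')}+C_\tau L\big)\|y(t')\|+C_\tau\big(\|y(t')\|_{-1}+\|q+g_\delta\|_{L^p(t',t'')}\big).
\]
Choose $L_a\in(0,1]$ with $C_\tau L_a\le e^{-|a'|\tau}$. For $L\le L_a$, the coefficient of $\|y(t')\|$ is at most $2Me^{a'(t''-t')}$.

Let $m_0\in\mathbb N$ satisfy $2m_0-1>\tau$, and put $t^\circ:=(m_0-1)^2+\tau$. If $t^\circ\le t\le t_*-\delta$, then $[t-\tau,t]$ meets at most two frames, both of index at least $m_0$. It therefore splits into at most four pieces of the above kind. Composing the corresponding estimates and using \eqref{eq:weak} and \eqref{eq:defect}, we find
\[
\|y(t)\|\le(2M)^4e^{a'\tau}\|y(t-\tau)\|+C\delta^se^{at}\big(m_0^{-1/(2p)}Q+\rho\big),
\]
where $C$ is independent of $m_0$. Fix $m_0$ so large that $Cm_0^{-1/(2p)}\le1/4$. Then $\delta^{-s}e^{-at}\|y(t)\|\le Q/2+C\rho$ for $t\ge t^\circ$. For $t<t^\circ$, the same quantity is at most $Q(\min\{t_*,t^\circ+1\})\le C\rho$ by \eqref{eq:finite}. Thus $Q\le Q/2+C\rho$, and the assertion follows because $Q$ is finite.
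\end{proof}

\section{Growth rate of the number of events}\label{sec:rate}

In this section, we determine the least event exponent, first for an individual initial state and then uniformly on $X_s$.

\subsection{Individual initial states}

For $0<\delta\le1$, define the high-pass filter
\[
H_\delta:=I-\frac1\delta\int_0^\delta T(\sigma)\,d\sigma ,
\]
whose cutoff frequency is of order $1/\delta$. These operators are uniformly bounded and commute with each other and with $T(t)$. Using $A(I-H_\delta)=(T(\delta)-I)/\delta$ and $\|R(c)H_\delta\|\le C\delta$, we obtain, for every $r\in\mathbb N$,
\begin{equation}\label{eq:H}
\|H_\delta^rx\|\le C_r\delta^s\|x\|_s,\qquad\|H_\delta^rx\|_{-r}\le C_r\delta^r\|x\|,\qquad\|A(I-H_\delta^r)\|\le C_r\delta^{-1}.
\end{equation}

\begin{definition}[Bandwidth exponent]\label{def:nu}
For $\gamma>0$ and $x^0\in X$, let $\nu_\gamma(x^0)\in[0,\infty]$ be the infimum of all $\kappa>0$ such that, for some $r\in\mathbb N$ and $C>0$,
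\begin{equation}\label{eq:band}
\|H_\delta^rT(t)x^0\|\le Ce^{-\gamma t}\qquad\forall t\ge0,\ \forall\delta\in(0,e^{-\kappa t}].
\end{equation}
The infimum of the empty set is $\infty$.
\end{definition}

Property \eqref{eq:band} persists when $\kappa$ is increased or $\gamma$ is decreased. In particular, $\gamma\mapsto\nu_\gamma(x^0)$ is nondecreasing. Its right limit $\nu_{\gamma+}(x^0)$ therefore equals $\nu_\gamma(x^0)$ for all but countably many $\gamma$. We put
\[
\theta_\gamma:=p(\gamma+\zeta)_+ .
\]

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds with $\phi\equiv0$. Let $0<\gamma<\gamma_F$ and $x^0\ne0$.
\begin{enumerate}
\item Every step input $u$ that is $\gamma$-stabilizing for $x^0$ satisfies
\[
\max\{\kappa(u),\theta_\gamma\}\ge\nu_\gamma(x^0).
\]
\item For every $\varepsilon>0$, the input $u$ generated by \eqref{eq:hold} and \eqref{eq:ETM} is $\gamma$-stabilizing for $x^0$ and satisfies
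\[
\kappa(u)\le\max\{\nu_{\gamma+}(x^0),\theta_\gamma\}.
\]
\end{enumerate}
Consequently, if $\theta_\gamma<\nu_\gamma(x^0)=\nu_{\gamma+}(x^0)$, then the least event exponent of a $\gamma$-stabilizing step input is $\nu_\gamma(x^0)$, and the mechanism \eqref{eq:ETM} attains it.
\end{theorem}

\begin{proof}
Constants in this proof may depend on $x^0$.

a) We may assume that $\kappa(u)<\infty$. Let $\kappa>\max\{\kappa(u),\theta_\gamma\}$, so that $N(t)\le Ce^{\kappa t}$. We prove \eqref{eq:band}. Since $\kappa/p-\gamma>\zeta$, there are $s\in(0,1/p)$ and $a$ with $\zeta<a<s\kappa-\gamma$.

For $j\in\mathbb N$, let $u_j$ equal $u$ on $[j-1,j)$ and zero elsewhere on $\mathbb R$, and put
\[
w_j:=\int_{j-1}^jT(j-\sigma)Bu(\sigma)\,d\sigma .
\]
Then $\|w_j\|\le Ce^{-\gamma j}$, and for $0<\delta\le1$,
\[
T(\delta)w_j-w_j=\int_{j-2}^jT(j-\sigma)B\big(u_j(\sigma+\delta)-u_j(\sigma)\big)\,d\sigma .
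\]
The function $u_j$ has at most $3N(j)$ jumps. Hence the difference in the integrand vanishes outside a set of measure $\min\{2,3\delta N(j)\}$. By admissibility,
\[
\|T(\delta)w_j-w_j\|\le Ce^{-\gamma j}\min\{1,\delta N(j)\}^{1/p}\le Ce^{-\gamma j}(\delta N(j))^s .
\]
Thus $\|w_j\|_s\le Ce^{(s\kappa-\gamma)j}$.

Choose $r\in\mathbb N$ with $r\kappa\ge c+\gamma$. For $n\in\mathbb N_0$, we have
\[
T(n)x^0=x(n)-\sum_{j=1}^nT(n-j)w_j .
\]
If $\delta\le e^{-\kappa n}$, then Lemma~\ref{lem:hf} and \eqref{eq:H} give
\begin{align*}
\|H_\delta^rT(n)x^0\|&\le Ce^{-\gamma n}+C\sum_{j=1}^n\Big(e^{a(n-j)}\delta^se^{(s\kappa-\gamma)j}+e^{c(n-j)}\delta^re^{-\gamma j}\Big)\\
&\le C\big(e^{-\gamma n}+\delta^se^{(s\kappa-\gamma)n}+\delta^re^{cn}\big)\le Ce^{-\gamma n}.
\end{align*}
Applying $T(t-n)$ for $t\in[n,n+1)$ yields \eqref{eq:band}.

\smallskip
b) Stability was proved in Theorem~\ref{thm:stab}. For the exponent, we construct a reference trajectory driven by a regular input, and then apply Proposition~\ref{prop:reg} to its difference from $x$.

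We may assume that $\nu_{\gamma+}(x^0)<\infty$. Let $\kappa>\max\{\nu_{\gamma+}(x^0),\theta_\gamma\}$. There are $\gamma'\in(\gamma,\gamma_F)$ and $r\in\mathbb N$ such that \eqref{eq:band} holds with $\gamma'$ in place of $\gamma$. Choose $s\in(0,1/p)$ such that
\[
a:=s\kappa-\gamma>\zeta .
\]
Note that $a>-\gamma>-\gamma_F$.

\smallskip
1. Put $\delta_j:=e^{-\kappa j}$, $P_0:=I$, and $P_j:=H_{\delta_j}^r$ for $j\in\mathbb N$. Then
\[
\|P_jT(j)x^0\|+\|P_{j+1}T(j)x^0\|\le Ce^{-\gamma'j}\qquad\forall j\in\mathbb N_0 .
\]
Define
\[
\xi_j:=(P_j-P_{j+1})T(j)x^0=(I-P_{j+1})P_jT(j)x^0-(I-P_j)P_{j+1}T(j)x^0 .
\]
By \eqref{eq:H}, $\xi_j\in\dom(A)$ and $\|\xi_j\|+\delta_j\|A\xi_j\|\le Ce^{-\gamma'j}$. Hence \eqref{eq:bern} gives $\|\xi_j\|_s\le Ce^{(s\kappa-\gamma')j}$.

We switch on the continuous-time feedback for the component $\xi_j$ at time $j$. That is, for $t\in[n,n+1)$, we set
\[
x^*(t):=P_{n+1}T(t)x^0+\sum_{j=0}^nT_F(t-j)\xi_j,\qquad u^*(t):=F\sum_{j=0}^nT_F(t-j)\xi_j .
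\]
By the definition of $\xi_j$, the function $x^*$ is continuous and $x^*(0)=x^0$. It is therefore the mild solution of \eqref{eq:plant} for the input $u^*$. Since $\gamma'<\gamma_F$,
\begin{equation}\label{eq:ref}
\|x^*(t)\|+\|u^*(t)\|\le Ce^{-\gamma't}.
\end{equation}

From $T_F(\delta)\xi=T(\delta)\xi+\Phi_\delta(FT_F(\cdot)\xi)$, we obtain $\|T_F(\delta)\xi-\xi\|\le C\delta^s\|\xi\|_s$ for $0<\delta\le1$. If $t$ and $t+\delta$ both lie in $[n,n+1)$, it follows that
\[
\|u^*(t+\delta)-u^*(t)\|\le C\delta^s\sum_{j=0}^ne^{-\gamma_F(t-j)}e^{(s\kappa-\gamma')j}\le C\delta^se^{at}.
\]
The remaining values of $t$ have measure at most $2\delta$ in any unit interval, and there we use \eqref{eq:ref}. Thus $[u^*]_{t_*}\le C$ for all $t_*>0$.

\smallskip
2. The difference $z:=x-x^*$ solves \eqref{eq:forced} with $\phi\equiv0$, $z(0)=0$, and
\[
g(t):=Fx^*(t_k)-u^*(t),\qquad t\in I_k .
\]
By Theorem~\ref{thm:stab} and \eqref{eq:ref}, $e^{-at}(\|z(t)\|+\|g(t)\|)$ is bounded. The first term of $g$ is a step function bounded by $Ce^{-\gamma't}$. On $((t-1)_+,t)$, its increment of step $\delta$ vanishes outside a set of measure $\min\{1,\delta N(t+\delta)\}$, so the $L^p$ norm of this increment is at most $Ce^{-\gamma't}(\delta N(t+\delta))^s$. Consequently,
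\[
[g]_{t_*}\le C+C\sup_{0\le t\le t_*}e^{-(\gamma'-\gamma)t}\big(e^{-\kappa t}N(t)\big)^s .
\]
Define the finite quantity
\[
Z(t_*):=\sup_{0\le t\le t_*}\big(e^{-\kappa t}(\ell(t)+1)\big)^s .
\]
We have $N(t)\le E(t)(\ell(t)+1)$ and $e^{-(\gamma'-\gamma)t}E(t)^s\to0$ as $t\to\infty$. Splitting the supremum at a large fixed time and applying Proposition~\ref{prop:reg}, we find, for every $\mu>0$, a constant $C_\mu$ such that
\begin{equation}\label{eq:QZ}
Q(t_*)\le C_\mu+\mu Z(t_*)\qquad\forall t_*>0 .
\end{equation}

\smallskip
3. Let $t\le t_*$ be a threshold event. By \eqref{eq:event} and \eqref{eq:ref},
\[
\varepsilon e^{-\gamma t}\|x^0\|\le Ce^{at}\ell(t)^{-s}Q(t_*)+Ce^{-\gamma't}.
\]
After a fixed time, the last term is at most half of the left-hand side, and then $(e^{-\kappa t}\ell(t))^s\le CQ(t_*)$. Since $\ell$ is locally bounded and is constant between threshold events,
\[
Z(t_*)\le C_1+C_1Q(t_*),
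\]
with $C_1$ independent of $t_*$ and $\mu$. Taking $\mu=1/(2C_1)$ in \eqref{eq:QZ} shows that $Z$ is bounded. Hence $N(t)\le CE(t)e^{\kappa t}$, and $\kappa(u)\le\kappa$.
\end{proof}

\begin{remark}[Role of $B$ and $F$]
The proof of a) uses only the admissibility of $B$. It therefore applies to every $\gamma>0$, and also to admissible boundary control systems that have no bounded stabilizing feedback. Where the last assertion of Theorem~\ref{thm:main} applies, neither a better feedback nor additional $L^p$-admissible actuators can reduce the exponent.
\end{remark}

\subsection{Regularity classes and Lipschitz perturbations}

For $x^0\in X_s\setminus\{0\}$, we define the initial bandwidth by
\[
\Lambda_s(x^0):=\big(\|x^0\|_s/\|x^0\|\big)^{1/s}\ge1 .
\]
If $Ax^0=i\omega x^0$ with $\omega\in\mathbb R$, then $\Lambda_s(x^0)$ is comparable to $1+|\omega|$. We look for a constant $C$, independent of $x^0$, such that
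\begin{equation}\label{eq:unif}
\|x(t)\|+\|u(t)\|\le Ce^{-\gamma t}\|x^0\|,\qquad N(t)\le C\Lambda_s(x^0)e^{\kappa t}\qquad\forall t\ge0 .
\end{equation}

\begin{theorem}\label{thm:class}
Suppose that Assumption~\ref{ass} holds. Let $0<\gamma<\gamma_F$, $0<s<1/p$, and
\[
\kappa_*:=\frac{(\gamma+\zeta)_+}{s}.
\]
\begin{enumerate}
\item For every $\kappa>\kappa_*$ and $\varepsilon>0$, there are $L_*,C>0$ such that the mechanism \eqref{eq:ETM} achieves \eqref{eq:unif} for all $x^0\in X_s\setminus\{0\}$ and all $\phi$ with $L\le L_*$.
\item Let $\phi\equiv0$, $\kappa\ge0$, and $C>0$. If every $x^0\in X_s\setminus\{0\}$ admits a step input satisfying \eqref{eq:unif}, then $\kappa\ge\kappa_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Choose $\kappa'\in(\kappa_*,\kappa)$. Then $a:=s\kappa'-\gamma>\max\{\zeta,-\gamma\}$. Put
\[
L_*:=\min\{L_a,(\gamma_F-\gamma)/(2\Gamma)\}.
\]
Theorem~\ref{thm:stab} gives the first inequality in \eqref{eq:unif}. Proposition~\ref{prop:reg} with $z=x$ and $g=0$ then gives $Q(t_*)\le C\|x^0\|_s$ for all $t_*$. By \eqref{eq:event}, every threshold event $t$ satisfies
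\[
\varepsilon e^{-\gamma t}\|x^0\|\le Ce^{at}\ell(t)^{-s}\|x^0\|_s .
\]
Hence $\ell(t)\le C\Lambda_s(x^0)e^{\kappa't}$ for all $t\ge0$, and Theorem~\ref{thm:stab}~b) yields the second inequality in \eqref{eq:unif}.

\smallskip
b) Let $a>s\kappa-\gamma$. It suffices to prove that $\zeta\le a$, and we may assume that $a<c$. Choose $\beta\in(s,1)$ with $a>\beta\kappa-\gamma$. Throughout, $\lambda=\alpha+i\omega$ with $a\le\alpha\le c$ and $|\omega|\ge1$.

Take a step input satisfying \eqref{eq:unif}. We estimate the next integral once directly and once by integrating over each interval on which $u$ is constant:
\[
\Big\|\int_j^{j+1}e^{-\lambda t}u(t)\,dt\Big\|\le Ce^{-(a+\gamma)j}\|x^0\|\min\Big\{1,\frac{N(j+1)}{|\omega|}\Big\}.
\]
Since $\min\{1,\eta\}\le\eta^\beta$ for $\eta\ge0$, the Laplace transforms satisfy
\[
\|\hat u(\lambda)\|\le C\|x^0\|\big(\Lambda_s(x^0)/|\omega|\big)^\beta,\qquad\|\hat x(\lambda)\|\le C\|x^0\| .
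\]
Now let $\lambda\in\varrho(A)$. Then $R(\lambda)x^0=\hat x(\lambda)-R(\lambda)B\hat u(\lambda)$. Splitting the Laplace integral into unit intervals and using admissibility shows that $R(c+i\omega)B$ is bounded in $\mathcal B(U,X)$, uniformly in $\omega$. By the resolvent identity, $\|R(\lambda)B\|\le C(1+\|R(\lambda)\|)$. Therefore
\begin{equation}\label{eq:res}
\|R(\lambda)x^0\|\le C\|x^0\|\Big(1+\big(1+\|R(\lambda)\|\big)\big(\Lambda_s(x^0)/|\omega|\big)^\beta\Big)\qquad\forall x^0\in X_s\setminus\{0\}.
\end{equation}

Fix a unit vector $\xi\in\dom(A)$. For an arbitrary unit vector $y\in X$, put $w:=R(c+i\omega)y$. By \eqref{eq:bern} with $\delta=1/|\omega|$, there is $C_1$ such that $\|w\|\le C_1$ and $\|w\|_s\le C_1|\omega|^s$. Let $0<\mu\le1/(2C_1)$, and let $|\omega|$ be so large that $\|\xi\|_s\le\mu|\omega|^s$. Both $x^0=\xi$ and $x^0=\xi+\mu w$ then satisfy
\[
\tfrac12\le\|x^0\|\le\tfrac32,\qquad\Lambda_s(x^0)\le C\mu^{1/s}|\omega| .
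\]
Applying \eqref{eq:res} to these two vectors and subtracting, we obtain
\[
\mu\|R(\lambda)w\|\le C+C\mu^{\beta/s}\big(1+\|R(\lambda)\|\big).
\]
Since $R(\lambda)y=w+(c-\alpha)R(\lambda)w$, it follows that
\[
\|R(\lambda)\|\le C_1+C\mu^{-1}+C\mu^{\beta/s-1}\big(1+\|R(\lambda)\|\big),
\]
where $C$ is independent of $\mu$. As $\beta>s$, we can fix $\mu$ with $C\mu^{\beta/s-1}\le1/2$.

Thus, for some $b>0$, the resolvent is bounded on the intersection of $\varrho(A)$ with each half-strip $\{a\le\operatorname{Re}\lambda\le c,\ \pm\operatorname{Im}\lambda\ge b\}$. This intersection is nonempty and relatively open. It is also relatively closed, because the resolvent norm blows up at the boundary of $\varrho(A)$. Hence both half-strips lie in $\varrho(A)$. The resolvent is also bounded for $\operatorname{Re}\lambda\ge c$, so $\zeta\le a$.
\end{proof}

\begin{remark}[Dependence of $L_*$ on $\kappa$]
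The perturbation $\phi(x)=Lx$ replaces $\zeta$ by $\zeta+L$. By the proof of b), any bound $L_*$ for which a) holds satisfies $L_*\le s\kappa-\gamma-\zeta$. When $\gamma+\zeta\ge0$, it must therefore tend to zero as $\kappa\downarrow\kappa_*$. The mechanism itself depends on none of $\kappa$, $s$, and $L$.
\end{remark}

\begin{remark}[Meaning of optimality]
Theorems~\ref{thm:main} and \ref{thm:class} concern exponential growth rates, and the timer may cost a factor as large as $E(t)$. For compact feedback, the mechanisms of \cite{WS1,WS2} give a linear bound on $N(t)$ under their hypotheses and are then preferable.
\end{remark}

\section{Conservative systems}\label{sec:cons}

We now compute the bandwidth exponent for skew-adjoint generators and extend the optimality result to smooth initial states. We then apply the results to the wave equation.

\subsection{Skew-adjoint generators}

Let $A$ be skew-adjoint. For $\sigma\ge0$, let $D_\sigma:=\dom(|A|^\sigma)$, with the norm $|x|_\sigma:=\|(I+|A|)^\sigma x\|$. The \emph{Sobolev index} of $x^0$ is
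\[
s_0:=\sup\{\sigma\ge0:x^0\in D_\sigma\}\in[0,\infty].
\]
We use the conventions $\gamma/0=\infty$ and $\gamma/\infty=0$.

\begin{lemma}\label{lem:skew}
If $A$ is skew-adjoint, then $\nu_\gamma(x^0)=\gamma/s_0$ for every $\gamma>0$. Moreover, $D_s\subset X_s\subset D_\sigma$ continuously for $0\le\sigma<s<1$.
\end{lemma}

\begin{proof}
In a spectral representation of $A$ as multiplication by $i\omega$, the operator $H_\delta$ is multiplication by $1-(e^{i\delta\omega}-1)/(i\delta\omega)$. The modulus of this function is comparable to $\min\{1,\delta|\omega|\}$. Since $T(t)$ is unitary, \eqref{eq:band} is equivalent to
\[
\big\|\min\{1,\delta|A|\}^rx^0\big\|\le C\delta^{\gamma/\kappa}\qquad\forall\delta\in(0,1].
\]
This holds if $x^0\in D_{\gamma/\kappa}$ and $r\ge\gamma/\kappa$. Conversely, summation over dyadic spectral intervals shows that it implies $x^0\in D_\sigma$ for all $\sigma<\gamma/\kappa$. This proves the formula. The same summation, applied to $\|H_\delta x\|\le\delta^s\|x\|_s$, gives $X_s\subset D_\sigma$. The inclusion $D_s\subset X_s$ follows from $|e^{i\delta\omega}-1|\le2(\delta|\omega|)^s$.
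\end{proof}

\begin{theorem}\label{thm:skew}
Suppose that Assumption~\ref{ass} holds with $A$ skew-adjoint and $\phi\equiv0$. Let $0<\gamma<\gamma_F$, and let $x^0\ne0$ have Sobolev index $s_0$.
\begin{enumerate}
\item If $s_0<1/p$, then the least event exponent among all $\gamma$-stabilizing step inputs is $\gamma/s_0$.
\item Suppose that $B\in\mathcal B(U,X)$ and that $BF$ maps $\dom(A^j)$ into itself for every $j\in\mathbb N$. Then, for every $s_0\in[0,\infty]$, the least event exponent among all step inputs of the form \eqref{eq:hold} with $\|x(t)\|=O(e^{-\gamma t})$ is $\gamma/s_0$.
\end{enumerate}
In both cases, the mechanism \eqref{eq:ETM} attains the least exponent.
\end{theorem}

\begin{proof}
Since $\zeta\le0$, we have $\theta_\gamma\le p\gamma$. Thus a) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:skew}. For b), take $p=1$ and put $K:=BF$. By the closed graph theorem and interpolation, $K$ is bounded on every $D_\sigma$. Constants may depend on the trajectory.

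\smallskip
1. For the lower bound, consider an input \eqref{eq:hold} with $\|x(t)\|\le Ce^{-\gamma t}$ and $N(t)\le Ce^{\kappa t}$, where $\kappa>0$. We show that
\begin{equation}\label{eq:boot}
|x(t_k)|_\sigma\le C_\sigma e^{-(\gamma-\sigma\kappa)t_k}\qquad\forall k\in\mathbb N_0
\end{equation}
for $0\le\sigma<\gamma/\kappa$. The case $k=0$ then gives $\kappa\ge\gamma/s_0$.

The estimate holds for $\sigma=0$. Suppose that it holds for $\sigma$, and let $\beta\in(0,1)$ satisfy $(\sigma+\beta)\kappa<\gamma$. Since $T(t)$ is a unitary group and $x(t)\to0$,
\[
x(t_k)=-\sum_{n\ge k}\int_{I_n}T(t_k-t)Kx(t_n)\,dt .
\]
Put $l_n:=\min\{|I_n|,1\}$. For $|\omega|\ge1$,
\[
\Big|\int_{I_n}e^{-i\omega t}\,dt\Big|\le2\min\{l_n,|\omega|^{-1}\}\le2l_n^{1-\beta}|\omega|^{-\beta}.
\]
The sum of the $l_n$ with $t_n\in[j,j+1)$ is at most $2$. By H\"older's inequality, the corresponding sum of $l_n^{1-\beta}$ is at most $2N(j+1)^\beta$. Treating the spectral region $|\omega|<1$ by the norm of $X$, we obtain
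\[
|x(t_k)|_{\sigma+\beta}\le C\|x(t_k)\|+C\sum_{j\ge\lfloor t_k\rfloor}e^{\beta\kappa j}e^{-(\gamma-\sigma\kappa)j}\le Ce^{-(\gamma-(\sigma+\beta)\kappa)t_k}.
\]
Finitely many such steps prove \eqref{eq:boot}.

\smallskip
2. Now consider the mechanism \eqref{eq:ETM}. If $s_0\le1$, then Theorem~\ref{thm:main}~b) gives $\kappa(u)\le\gamma/s_0$. Let $s_0>1$ and $a>0$, and take a non-integer $\sigma\in(1,s_0)$. Put $j:=\lfloor\sigma\rfloor$ and choose $s\in(0,1)$ with $\sigma<j+s<s_0$.

The hypothesis on $K$ gives $\dom((A+K)^j)=\dom(A^j)=D_j$ by induction, with equivalent graph norms. Hence $T_F(t)$ decays at rate $\gamma_F$ on $D_j$, while $T(t)$ is unitary there. We may therefore apply Proposition~\ref{prop:reg} with $D_j$ as state and input space, control operator $I$, feedback operator $K$, and $g=0$. Writing $V(t):=\sup_{0\le t'\le t}e^{-at'}|x(t')|_j<\infty$, we get
\[
|x(t+\delta)-x(t)|_j\le C\delta^se^{at}\big(1+V(t+1)\big),\qquad0<\delta\le1 .
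\]
Since $K$ is bounded on $D_j$, we also have $|x(t+\delta)-T(\delta)x(t)|_j\le C\delta e^{at}V(t+1)$, and Gronwall's inequality gives $V(t+1)\le CV(t)$. These estimates bound the Favard norm of $x(t)$ over $D_j$. By Lemma~\ref{lem:skew}, applied on $D_j$,
\[
e^{-at}|x(t)|_\sigma\le C\big(1+V(t)\big).
\]
For every $\mu>0$, we have $|x(t)|_j\le\mu|x(t)|_\sigma+C_\mu\|x(t)\|$. Taking $\mu$ small shows that $V$ is bounded, so $|x(t)|_\sigma\le Ce^{at}$.

Interpolating with $\|x(t)\|\le Ce^{-\gamma t}$, we obtain, between sampling times,
\[
\|\dot x(t)\|\le|x(t)|_1+\|Bu(t)\|\le Ce^{-\gamma t}e^{(\gamma+a)t/\sigma}.
\]
By \eqref{eq:event}, $\ell(t)\le Ce^{(\gamma+a)t/\sigma}$. Theorem~\ref{thm:stab}~b) now gives $\kappa(u)\le(\gamma+a)/\sigma$. Letting $a\downarrow0$ and $\sigma\uparrow s_0$ finishes the proof.
\end{proof}

\begin{remark}[Sharpness of $\theta_\gamma$ for bounded control]\label{rem:floor}
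Let $X=U=\ell^2(\mathbb N)$, $A=\operatorname{diag}(i\pi(2n+1))$, $B=I$, $F=-I$, and $0<\gamma<1$. Choose $x^0\in\dom(A)$ with Sobolev index $1$, so that $\nu_\gamma(x^0)=\gamma=\theta_\gamma$. Since $T(1)=-I$, the input equal to $-Ax^0/2$ on $[0,1)$ and to zero afterwards steers the state to zero at time $1$. Its event exponent is $0$. By Theorem~\ref{thm:skew}~b), every sampling of $F$ with decay rate $\gamma$ has exponent at least $\gamma$. Thus the last assertion of Theorem~\ref{thm:main} can fail when $\nu_\gamma(x^0)=\theta_\gamma$, and Theorem~\ref{thm:skew}~b) does not extend to arbitrary step inputs.
\end{remark}

\subsection{Example: Wave equation with sampled damping}

Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain, and let $b\in L^\infty(\Omega)$ be real-valued. Consider
\[
\partial_t^2z=\Delta z+bu\quad\text{in }\Omega,\qquad z=0\quad\text{on }\partial\Omega ,
\]
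with the feedback $F(z,\partial_tz)=-b\,\partial_tz$. On $X=H_0^1(\Omega)\times L^2(\Omega)$ with the energy norm, the generator is skew-adjoint, and the control operator is bounded on $U=L^2(\Omega)$. We assume that the continuous-time damping is exponentially stabilizing. This holds for nonzero constant $b$ and, more generally, under the geometric control condition of \cite{BLR}.

By Theorem~\ref{thm:skew}~a), an initial state of index $s_0<1$ requires exactly the exponent $\gamma/s_0$ for every $\gamma\in(0,\gamma_F)$. The location and strength of the damping affect only the range of $\gamma$. For the plucked string
\[
\Omega=(0,1),\qquad z(0,\xi)=\min\{\xi,1-\xi\},\qquad\partial_tz(0,\xi)=0,
\]
the nonzero modal coefficients in the energy space have modulus proportional to $1/n$, with $n$ odd. Hence $s_0=1/2$, and the least event exponent is $2\gamma$. This is the same exponent as that of the prescribed energy decay.

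If $b$ is a nonzero constant, as in \cite{KBT}, then $BF$ commutes with $|A|$, and Theorem~\ref{thm:skew}~b) applies. Whatever rule generates the times $t_k\to\infty$, an exponentially decaying trajectory then has a positive event exponent unless $x^0\in\bigcap_{j\in\mathbb N}\dom(A^j)$. For all other initial states, $\inf_k(t_{k+1}-t_k)=0$ along every such trajectory.

\section{Conclusion}

We have studied the number of control updates needed to stabilize a Hilbert-space system with an admissible control operator and a bounded stabilizing feedback. In the linear case, above the level $p(\gamma+\zeta)_+$ and apart from countably many decay rates for each initial state, the least event exponent equals the bandwidth exponent of the uncontrolled trajectory. An event-triggering mechanism with a harmonic timer attains it without a model of the plant. For regularity $s<1/p$, the optimal uniform exponent is $(\gamma+\zeta)_+/s$, and every larger exponent tolerates sufficiently small Lipschitz perturbations. We have not determined the optimal subexponential factor. Nor have we determined the optimal exponent below the level $p(\gamma+\zeta)_+$, except for samplings of a smoothness-preserving feedback in a conservative system with bounded control.

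\end{document}
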